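# Universality of cooperative invasion on weighted networks under Birth–death updating

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under weak selection, the effect of a network on cooperation is summarized by a critical benefit–cost ratio. We show that no such description need hold at a positive selection strength. We consider Birth–death updating with averaged payoffs on loopless undirected weighted networks, with one set of weights governing both encounters and replacement. Fix a compact set of donation games with $b>c>0$ and positive selection strength, and two continuous functions from this set to $[0,1]$. There is a single network on which the fixation probabilities of a uniformly placed cooperator and a uniformly placed defector approximate these functions to any given accuracy. Alternatively, the rare-mutation abundance of cooperators can be approximately prescribed, for uniform and for newborn mutants, independently of the weak-selection threshold. The known obstruction at $b\le c$ is the only obstacle to favoring opposite traits on two disjoint compact sets of donation games. For general two-strategy games under uniform placement, we determine exactly when the attainable pairs of fixation probabilities are dense in the unit square, and exactly when some network favors a given strategy. The proofs arrange the followers of protected sites into circuits that measure the game and feed the result back through payoffs. We impose no bound on network size or weight ratios.

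## I. Introduction

A cooperator pays a cost $c$ so that its partners receive a benefit $b$. Whether its lineage can replace a population of defectors depends on who meets whom. The usual summary is a threshold: cooperation is favored when $b/c$ exceeds a number determined by the network [3,4]. The structure coefficient plays the same role for general two-strategy games [5]. Both numbers are derived to first order in the selection strength $\delta$, which leaves open what is true of every network at positive $\delta$. Must the favorable ratios form an interval? Does success at one selection strength constrain success at another?

Under Birth–death updating, even the existence of a favorable network was in doubt, since isothermal networks never favor cooperation at weak selection [6]. Chowdhury [1] settled this question with unequal reciprocal weights. They create rarely overwritten sites, called pins, which align their followers and then compete with payoffs $b-c$ and zero. The threshold can approach one, and no network favors cooperation at any selection strength when $b\le c$. A sequel determines the weight ratios that this mechanism requires [2]. In the finite-selection limits analyzed in [1], the favorable benefits form a half-line or are absent.

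Less is known about finite selection in general. Under death–birth updating with accumulated payoffs, some growing graphs favor cooperation for each $b/c>1$ and $\delta>0$ [7]. The ranking of strategies can change with $\delta$ for other social goods [8] and in well-mixed populations with several strategies [9]. With separate interaction and replacement graphs, evolutionary games can encode hard computations [10]. These results do not determine which fixation probabilities can occur.

We show that above the barrier $b=c$, all of them can, up to an arbitrarily small error. On any compact set of donation games with $b>c$ and $\delta>0$, the two fixation probabilities under uniform introduction can be prescribed separately as continuous functions of $(\delta b,\delta c)$. This is our main result, Proposition 4. One network can favor cooperation for $1.1\le b/c\le2$, defection for $3\le b/c\le10$, and cooperation again for $11\le b/c\le20$, all at $\delta c=10^{-3}$. On another, a mutant of either type almost always takes over. When mutants arise in newborn offspring, the long-run abundance of cooperators can still be prescribed, and the weak-selection threshold can be chosen independently of it.

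The same construction classifies two-strategy games. At a fixed selection strength and under uniform introduction, three elementary conditions restrict the pair of fixation probabilities. When none of them holds, the attainable pairs are dense in the unit square. Consequently there are games in which every network disfavors a strategy to first order, although at each positive selection strength some network favors it.

The mechanism begins with the pins of [1]. A pin's payoff is set by neighbors that almost never overwrite it. Those neighbors need not simply repeat its trait. We arrange them into logic gates, and let the gates sample random events whose odds are ratios of fecundities. The followers can then identify the game and deliver the payoffs needed for a chosen outcome.

Several ingredients have precedents. Odds multiply along a chain of sites as in the superstars of [11]. Strong amplifiers of constant selection attach a large reservoir to a smaller core [12,13]. Majority voting and the extraction of fair bits are due to von Neumann [14], and making one coin from another is the Bernoulli factory problem [15]. Our task is to obtain negation, constant signals and freely chosen interaction partners from a single reciprocal kernel, with positive fecundities and uniformly in the game.

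Section II fixes the model, and Section III constructs the circuits and couples them to competing sites. Section IV gives the prescription theorems, Section V classifies games, and Section VI discusses their scope. The appendices contain the proofs in the same order.

## II. The model and its observables

### A. Payoffs and reproduction

A *network* is a connected loopless graph on $N\ge2$ sites with positive edge weights $w_{ij}=w_{ji}$. Its strengths are $s_i=\sum_jw_{ij}$ and its kernel is $p_{ij}=w_{ij}/s_i$. Site $i$ carries the trait $n_i=1$ (C) or $n_i=0$ (D). Let $a(x,z)$ be the payoff of trait $x$ against trait $z$. The fecundity of site $i$ is
$$
F_i(n)=\phi\Bigl(\delta\sum_jp_{ij}\,a(n_i,n_j)\Bigr). \tag{1}
$$
The map $\phi$ is continuous, positive and strictly increasing on an open interval containing all the scaled payoffs considered. Linear and exponential fecundity are examples.

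Birth–death updating chooses a parent $i$ in proportion to $F_i$ and places its offspring at $j$ with probability $p_{ij}$. Division by the total fecundity changes only the clock. We therefore let $i$ overwrite $j$ at rate $F_ip_{ij}$. This rule also defines a process for any loopless row-stochastic $p$.

We call $\theta=\delta a$ a *game*, so that selection strength is one of its parameters. Write $F(x,z)=\phi(\delta a(x,z))$ and
$$
R=F(1,1),\quad S=F(1,0),\quad T=F(0,1),\quad P=F(0,0).
$$
For $\delta>0$ these fecundities are ordered as the payoffs are. The donation game has payoffs $(b-c,-c,b,0)$ in this order, with $b\ge0$ and $c>0$. On a compact set $\Theta$ of games, all fecundities lie in a fixed interval $[F_-,F_+]$ with $F_->0$.

A compact set $\Theta$ is *admissible* if, for some constant $q\in[0,1]$,
$$
P<G<T\ \text{ on }\Theta,\qquad G=qR+(1-q)S, \tag{2}
$$
and either $R>P$ throughout $\Theta$ or $S<T$ throughout $\Theta$. Every compact set on which $T>R>P$ is admissible, with $q=1$. This covers prisoner's dilemmas, snowdrift games, and donation games with $b>c$ and $\delta>0$.

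A *target* is a continuous function $\Theta\to[0,1]$ that depends only on the ratios $R:S:T:P$. For linear or exponential $\phi$, every fixation probability has this form. For donation games the ratios determine $(\delta b,\delta c)$, so every continuous function with values in $[0,1]$ is a target.

### B. Introduction rules

Let $h(n)$ be the probability that C fixes from configuration $n$, and let $e_i$ have its only cooperator at $i$. For an introduction distribution $\mu$, put
$$
\rho_C^\mu=\sum_i\mu_ih(e_i),\qquad
\rho_D^\mu=\sum_i\mu_i[1-h(\mathbf 1-e_i)],\qquad
\bar n^\mu=\frac{\rho_C^\mu}{\rho_C^\mu+\rho_D^\mu}. \tag{3}
$$
Uniform introduction has $\mu_i=1/N$ and is meant when the superscript is omitted. Birth-associated introduction has $\mu_i=\vartheta_i/N$, where $\vartheta_i=\sum_jp_{ji}$. The ratio $\bar n^\mu$ is the long-run abundance of C under equal rare introductions of the two traits [16]. The network *favors* C when $\rho_C^\mu>\rho_D^\mu$.

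Statements about weak selection assume that $\phi$ is $C^1$ near zero, with $\phi(0)=\phi'(0)=1$. In the donation game,
$$
\partial_\delta(\rho_C^\mu-\rho_D^\mu)\big|_{\delta=0}=b\chi_b^\mu-c\chi_c^\mu,\qquad\chi_c^\mu>0.
$$
The weak-selection threshold is $\chi_c^\mu/\chi_b^\mu$ when $\chi_b^\mu>0$.

## III. Followers that compute

### A. One-way copying from reciprocal weights

The protection of a pin extends to any number of levels. Call a loopless row-stochastic kernel *ordered* if its sites split into blocks $V_1,V_2,\ldots$ with three properties:

1. No site copies into an earlier block.
2. There are $s_i>0$ with $s_ip_{ij}=s_jp_{ji}$ whenever $i$ and $j$ share a block.
3. The first block, called the *root*, is strongly connected.

The root reaches consensus almost surely and then keeps it. For an ordered kernel, $h(n)$ denotes the probability that this consensus is C. Later blocks influence it only through payoffs.

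**Proposition 1 (One-way copying).** *Let $p$ be an ordered kernel in which every site is reachable from the root. Then $p$ is a limit of kernels of networks whose fixation probabilities converge to $h$, uniformly on compact sets of games. Under the weak-selection assumptions on $\phi$, their derivatives at $\delta=0$ also converge.*

*Proof.* Appendix A gives the weights. ∎

### B. Circuits

Let $X$ be a set of at least two *input* sites, frozen in a configuration $x$. A *circuit* over $X$ is a finite ordered list of further sites, together with a finite set of *channels*. A channel has a source $i$, a recipient $j$, a partner $k$ and a coefficient $\lambda>0$. It gives $j$ the trait of $i$ at rate
$$
\lambda F(n_i,n_k). \tag{4}
$$
Inputs are never recipients, and every other site is the recipient of some channel. A source is an input or precedes its recipient. Partners are unrestricted.

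Choose one channel into each site and fire these channels in order. The result does not depend on the starting configuration, so the stationary law is unique. One site is designated as the *output*. A function $g(\theta,x)$ is *attainable* on $\Theta$ if it is a uniform limit of stationary probabilities that an output equals one. If all inputs agree, the output agrees with them, so only mixed inputs need to be specified.

**Proposition 2 (Programming the followers).** *Let $\Theta$ be admissible, and let $g(\cdot,x)$ be a target for each mixed $x$. Then $g$ is attainable.*

*Proof.* Appendix B constructs the gates and the sampling circuit. ∎

The inequalities in the definition of admissibility have separate roles. A source that is its own partner multiplies the odds of C by $R/P$. A source whose partner is its recipient multiplies them by $S/T$. In a prisoner's dilemma, long chains of these two kinds act as OR and AND gates. Negation uses $T>P$: a cooperative partner helps a defector to transmit defection.

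### C. A core with programmed fecundities

Take a *core* $H$ of $m\ge2$ sites. Let $X=H$, or $X=H\cup\{y\}$ with one additional frozen site $y$. Given attainable functions $g_i$ for $i\in H$, define a reference chain in which $i$ overwrites each other core site at rate
$$
g_i(\theta,x)F(x_i,1)+[1-g_i(\theta,x)]F(x_i,0). \tag{5}
$$

**Proposition 3 (Realization by one kernel).** *Let $\Theta$ be compact, let the $g_i$ be attainable on $\Theta$, and let $\epsilon>0$. There is an ordered kernel with root $H$ for which $h(n)$ is within $\epsilon$ of the C-fixation probability of the reference chain, for all $\theta\in\Theta$ and all $n$. Core sites copy one another with equal probabilities, $y$ receives no copies, and every site is reachable from $X$.*

*Proof.* Appendix C 1 supplies each channel with a neighbor that tracks its partner. ∎

On an admissible set, choose a continuous function $r$ of the fecundity ratios and of $x_y$, with $G/T\le r\le G/P$. This interval contains one in its interior. On mixed inputs set
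$$
g_i=q\quad\text{if }x_i=1,\qquad g_i=\frac{G/r-P}{T-P}\quad\text{if }x_i=0. \tag{6}
$$
The rates (5) become $G$ for a cooperator and $G/r$ for a defector. The reference chain is then a Moran process with relative fitness $r$. A single cooperator and a single defector take the core with respective probabilities
$$
\alpha=\Bigl(\sum_{j=0}^{m-1}r^{-j}\Bigr)^{-1},\qquad
\beta=\Bigl(\sum_{j=0}^{m-1}r^{j}\Bigr)^{-1},\qquad
\frac\alpha\beta=r^{m-1}. \tag{7}
$$

## IV. Which invasion outcomes can be prescribed

### A. Both fixation probabilities

A uniformly placed mutant rarely lands in the core. We therefore attach a reservoir of protected leaves that outnumber all other sites. The site $y$ changes so slowly that it records the resident trait. The core can then treat the two invasion experiments differently.

**Proposition 4 (Universality of fixation probabilities).** *Let $\Theta$ be admissible, let $u$ and $v$ be targets, and let $\epsilon>0$. There is a network on which, under Birth–death updating with averaged payoffs and uniform introduction,*
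$$
|\rho_C(\theta)-u(\theta)|<\epsilon,\qquad|\rho_D(\theta)-v(\theta)|<\epsilon\qquad\text{for all }\theta\in\Theta. \tag{8}
$$

*Proof.* Appendix C 2 tunes the probability that a mutant leaf captures the core, and shows that capture is almost always followed by fixation. ∎

No relation between $u$ and $v$ is required. The choice $(u,v)=(1,0)$ gives a strong amplifier of cooperation, and $(1,1)$ makes either mutant almost certain to win. Oscillating targets give any finite number of reversals in the benefit, the cost or the selection strength.

### B. Newborn mutants and the weak-selection threshold

Proposition 4 cannot hold for birth-associated introduction, for the reason found under constant selection in [12]. In a donation game, a lone cooperator at $i$ reproduces at rate $S$ and is overwritten at rate at least $P\vartheta_i$. The $\vartheta_i$ average to one, so concavity gives
$$
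\rho_C^\mu\le\frac1N\sum_i\frac{\vartheta_iS}{S+P\vartheta_i}\le\frac S{S+P}<\frac12 .
$$
The comparison between the two traits remains unrestricted.

**Proposition 5 (Abundance and threshold are independent).** *Let $\Theta$ be admissible, let $u$ be a target, and let $\epsilon>0$. There is a network with $|\bar n^\mu-u|<\epsilon$ on $\Theta$ under both introduction rules. Under the weak-selection assumptions on $\phi$, it can also be required to satisfy either one of the following:*

*(i) its donation threshold lies within $\epsilon$ of a given number in $[1,\infty)$ under both rules;*

*(ii) $\chi_b^\mu<0$ under both rules, so that no benefit favors cooperation to first order.*

*Proof.* Appendix D 1 applies Eq. (7) and adjusts the neutral ancestry of the circuits separately. ∎

### C. The role of the benefit–cost barrier

Admissible sets of donation games stay away from the line $b=c$. The ranking of the traits can also be controlled on sets that cross it.

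**Proposition 6 (All rankings in the donation game).** *Let $\Theta_+$ and $\Theta_-$ be disjoint compact sets of donation games with $\delta>0$. Under either introduction rule, some network favors C throughout $\Theta_+$ and D throughout $\Theta_-$ if and only if $b>c$ throughout $\Theta_+$.*

*Proof.* Necessity is the barrier of [1, Proposition 3], and also follows from Eq. (E1). Appendix D 2 proves sufficiency with a core of two sites. ∎

## V. General two-strategy games

Fix a game and use uniform introduction. Each of the following conditions restricts the fixation probabilities on every network.

| | Condition | Restriction |
|---|---|---|
| (a) | $\min(R,S)\ge\max(T,P)$ or $\min(T,P)\ge\max(R,S)$ | $\rho_C\ge1/N\ge\rho_D$, or the reverse, respectively |
| (b) | $R\ge S$ and $P\ge T$ | $\rho_C+\rho_D\le1$ |
| (c) | $R=P$ and $S=T$ | $\rho_C=\rho_D$ |

In (a) one trait is at least as fecund as the other in all surroundings. In (b) each trait does at least as well among its own kind. In (c) the traits are interchangeable.

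**Proposition 7 (Classification of games).** *Fix a game, with Birth–death updating, averaged payoffs and uniform introduction.*

*(i) The pairs $(\rho_C,\rho_D)$ of all networks are dense in $[0,1]^2$ if and only if none of (a), (b), (c) holds. In that case the game has an admissible neighborhood, after exchanging the names of the traits if necessary.*

*(ii) Some network favors C if and only if $R>P$, or $S>T$, or $S>P$ and (c) fails.*

*Proof.* Appendix E proves the restrictions and reduces the remaining games to Proposition 4. ∎

Both criteria depend only on the order of the four payoffs, and so are independent of $\phi$ and of $\delta>0$. Density holds for twelve of the twenty-four strict orders.

The last alternative in (ii) is invisible to first order. The weak response derived in [1] is a positive multiple of
$$
(K+J)[a(1,1)-a(0,0)]+(K-J)[a(1,0)-a(0,1)],
$$
where $K>0$ and $|J|\le K$. If $R<P<S<T$, this is negative on every network. Yet at each fixed $\delta>0$, Proposition 7 gives a network with $\rho_C>1-\epsilon$ and $\rho_D<\epsilon$.

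## VI. Discussion

On a fixed network, a nonzero first-order response determines the ranking for sufficiently small $\delta$. Our results concern the opposite order of choices, in which the positive selection strengths are fixed before the network. Above $b=c$, no threshold rule and no monotonicity in benefit, cost or selection strength then holds for all weighted networks. Any such law needs an assumption about the network beyond reciprocity. Smale's theorem on competing species [17] gave a similar answer in ecology, where a natural qualitative assumption turned out to permit arbitrary dynamics.

The freedom extends to finitely many strategies under rare mutation. Suppose each pair forms a game with $T>R>P$, and different pairs have different fecundity ratios. These games form a finite admissible set. One network can then approximate any prescribed matrix of pairwise fixation probabilities.

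The networks are large, their weights are widely separated, and we give no bound on absorption times. They are not proposed as models of natural populations. We do not know how size and weight contrast must grow with the number of reversals, a question in the spirit of [2]. We also leave open whether Proposition 4 holds on unweighted graphs, where the construction of Proposition 1 is unavailable.

## Appendix A: Averaging and the reciprocal limit

We use a standard form of averaging [18], with a proof that gives uniformity.

Let $\mathsf A(\omega)$ and $\mathsf B(\omega)$ be generators on a finite set, continuous in a parameter $\omega$ from a compact metric space. Suppose that for each generator the set of positive transition rates is independent of $\omega$. For a closed communicating class $\sigma$ of $\mathsf A$, let $\nu_\sigma$ be its stationary row vector. Let $\psi_\sigma$ be the column of probabilities of reaching $\sigma$ under $\mathsf A$. The *reduced chain* on these classes has generator
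$$
\bar{\mathsf B}_{\sigma\sigma'}=\nu_\sigma\mathsf B\psi_{\sigma'}.
$$

**Lemma A.** *The following limits hold uniformly in $\omega$ as $\zeta\downarrow0$.*

*(i) If $\bar{\mathsf B}$ has a unique stationary law $\bar\nu$, every stationary law of $\mathsf A+\zeta\mathsf B$ tends to $\sum_\sigma\bar\nu_\sigma\nu_\sigma$.*

*(ii) Let $U_0,U_1$ be disjoint sets, closed under both generators. Suppose the reduced chain can reach a class in $U_0\cup U_1$ from every class. The probability of entering $U_1$ under $\mathsf A+\zeta\mathsf B$ tends to $\sum_\sigma\psi_\sigma\bar h_\sigma$, where $\bar h$ is the corresponding probability for the reduced chain.*

*Proof.* Since the transition graphs are fixed, $\nu_\sigma$, $\psi_\sigma$ and the claimed limits are continuous in $\omega$. It suffices to identify every subsequential limit along $\zeta\to0$ and convergent parameters.

For (i), a limit $\nu$ satisfies $\nu\mathsf A=0$, so it is a mixture of the $\nu_\sigma$. Before taking the limit, multiply the stationarity equation by $\psi_{\sigma'}$. As $\mathsf A\psi_{\sigma'}=0$, this gives $\nu\mathsf B\psi_{\sigma'}=0$ in the limit. The mixture weights are therefore stationary for $\bar{\mathsf B}$.

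For (ii), the entrance probability is annihilated by $\mathsf A+\zeta\mathsf B$. A limit is annihilated by $\mathsf A$, so it has the form $\sum_\sigma\psi_\sigma\bar h_\sigma$. Multiplying by $\nu_\sigma$ before taking the limit gives $\bar{\mathsf B}\bar h=0$. The values one on $U_1$ and zero on $U_0$ determine this solution. ∎

*Proof of Proposition 1.* For $i\in V_\ell$ and $j$ in the same or a later block, set
$$
w_{ij}=w_{ji}=\Lambda^\ell s_ip_{ij}.
$$
Property 2 makes this consistent within blocks, and reachability makes the graph connected. The strength of $i$ is $\Lambda^\ell s_i[1+O(\Lambda^{-1})]$, so the kernel tends to $p$ as $\Lambda\to\infty$.

Under $p$, any root site can spread its trait to all sites. The linear system for fixation probabilities on mixed configurations is therefore nonsingular at $p$, and its solution is $h$. Its coefficients converge uniformly on compact sets of games, as do their derivatives at $\delta=0$ when $\phi$ is $C^1$. The conclusions follow from continuity of matrix inversion. ∎

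## Appendix B: Construction of the circuits

### 1. Two rules

Both rules hold on any compact $\Theta$. Disjoint circuits over the same frozen inputs have independent stationary outputs.

*Rule 1 (a slow site).* Add a site $z$ to a collection of disjoint circuits. Feed it through channels $e$ whose sources $i(e)$ and partners $k(e)$ are inputs or outputs. A partner may also be $z$ itself. Multiply the coefficients $\lambda_e$ by $\zeta\to0$. By Lemma A(i), the probability that $n_z=1$ tends to $W_1/(W_0+W_1)$, where
$$
W_1=\sum_e\lambda_e\,\mathbb E\bigl[n_{i(e)}F(1,n_{k(e)})\bigr]_{n_z=0},\qquad
W_0=\sum_e\lambda_e\,\mathbb E\bigl[(1-n_{i(e)})F(0,n_{k(e)})\bigr]_{n_z=1}. \tag{B1}
$$
The sum $W_0+W_1$ is at least $F_-\sum_e\lambda_e$. The result is thus uniformly continuous in the output probabilities, and the rule applies to attainable functions as if they were realized exactly.

*Rule 2 (composition).* Suppose $g_1,\ldots,g_\ell$ are attainable over $X$, and $g$ is attainable over $X$ together with $\ell$ further inputs. Then $\mathbb E\,g(\theta,x,\xi)$ is attainable over $X$, where the $\xi_j$ are independent bits with means $g_j(\theta,x)$.

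To see this, use disjoint circuits for the $g_j$, and take their outputs as the further inputs of a circuit for $g$. Speed up the latter circuit and apply Lemma A(i). The reduced chain is that of the first circuits, whose rates do not involve the last one.

### 2. Monotone gates

Let $Y\subseteq X$ be nonempty. Feed a site from each $j\in Y$, with partner $j$ and any coefficient $\pi_j>0$. Its probability of being one is
$$
\frac{R\sum_{j\in Y}\pi_jx_j}{R\sum_{j\in Y}\pi_jx_j+P\sum_{j\in Y}\pi_j(1-x_j)}. \tag{B2}
$$
This equals the common trait when the inputs in $Y$ agree. Otherwise it is bounded away from zero and one on $\Theta$.

A *stage* is a slow site all of whose channels have the previous output as source. It becomes the new output. By (B1), a stage preserves the probabilities zero and one, and multiplies all other odds by the following factor.

| Partners | Factor |
|---|---|
| the source | $R/P$ |
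| the recipient | $S/T$ |
| a site equal to one (coefficient $q$) and the recipient (coefficient $1-q$) | $G/T$ |
| the source (coefficient $q$) and a site equal to zero (coefficient $1-q$) | $G/P$ |

Channels with zero coefficient are omitted. Starting from (B2), repeated stages with a factor above one on $\Theta$ converge uniformly to the OR of the inputs in $Y$. A factor below one gives their AND.

Now let $\Theta$ be admissible. If $R>P$, the first row gives OR. The OR of all inputs equals one on every mixed $x$, so the third row becomes available and gives AND. If instead $S<T$, the second row gives AND. The AND of all inputs equals zero on mixed $x$, and the fourth row gives OR.

In both cases we have both gates, and outputs equal to one and to zero on mixed inputs. By Rule 2, every nonconstant monotone Boolean function is attainable.

### 3. Negation and sampling

*Proof of Proposition 2.* Throughout, $x$ is mixed. Feed a slow site from the two constant outputs. Give the source equal to one the partners one and zero, with coefficients $q$ and $1-q$. Give the source equal to zero the input $j$ as partner, with coefficient one. The resulting odds are
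$$
\frac G{F(0,x_j)}=\begin{cases}G/P>1,&x_j=0,\\ G/T<1,&x_j=1.\end{cases}
$$
These inequalities hold with a uniform margin on $\Theta$. The majority of many independent copies is attainable by Rule 2 and tends uniformly to $1-x_j$. Negation is therefore attainable. Disjunctive normal form now gives every Boolean function on mixed inputs, for every input set.

Using constants as both sources and partners gives three coins, with odds $R/P$, $S/P$ and $R/T$. Their success probabilities $\mathbf t(\theta)$ determine the ratios $R:S:T:P$. By compactness, $g(\cdot,x)$ is a continuous function of $\mathbf t(\theta)$. Extend it to a continuous function $\hat g(\cdot,x):[0,1]^3\to[0,1]$.

Take $\ell$ independent copies of each coin, with empirical frequencies $\hat{\mathbf t}$. Chebyshev's inequality and uniform continuity give $\mathbb E\,\hat g(\hat{\mathbf t},x)\to g(\theta,x)$ uniformly as $\ell\to\infty$.

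Take also $\ell$ new pairs of copies of the first coin. When the members of a pair differ, its first member is a fair bit. The first $d$ such bits define a number $U$ that is uniform on $\{0,2^{-d},\ldots,1-2^{-d}\}$. Set $U=0$ if fewer than $d$ pairs differ. This event has probability tending uniformly to zero, because the coin probabilities stay away from zero and one.

The indicator of $U<\hat g(\hat{\mathbf t},x)$ is a Boolean function of $x$ and the coins. This enlarged input is mixed whenever $x$ is. By Rule 2 its expectation is attainable, and that expectation is within $2^{-d}+o(1)$ of $g$. Let $\ell$ and then $d$ tend to infinity. ∎

### 4. Neutral ancestry

When all fecundities equal one, the lineage at a circuit site moves backward along an incoming channel chosen in proportion to its coefficient. Call the distribution of the first input reached from the output its *ancestry*.

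In Proposition 2, the ancestry can be made arbitrarily close to any distribution $\pi$ on $X$. Indeed, a lineage passes through all stages of a gate and then chooses an input in proportion to the coefficients in (B2), which are arbitrary positive numbers. Build an OR of all inputs with coefficients close to $\pi$. Take the AND of this output with the output for $g$, putting almost all of the coefficient weight on the former. On mixed inputs the attained function is still $g$, while the ancestry is close to $\pi$.

## Appendix C: The core and the reservoir

### 1. Realizing the channels

*Proof of Proposition 3.* Choose disjoint circuits approximating the $g_i$, and call the $i$th output the partner of core site $i$. Consider the auxiliary process in which $i$, with partner $k$, overwrites each other core site at rate $F(n_i,n_k)$. Multiply all channel coefficients by $\Lambda$. By Lemma A(ii), its core fixation probabilities are uniformly close to those of the reference chain when the circuits are accurate and $\Lambda$ is large. It remains to reproduce this auxiliary process with one kernel.

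Add one *relay* site for each channel. Call the relays and the core sites *emitters*, and let each relay inherit the partner of its channel. Give every emitter one *mirror* site and $L$ *feeder* sites. Add a final pair of sites that copy only each other, and call one of them the *sink*. For a small $\tau>0$, define the other rows of $p$ as follows.

- Each input or circuit site sends $L^{-2}$ to the relay of every channel of which it is the source. It also sends $L^{-2}$ to every feeder of every emitter of which it is the partner.
- Each core site sends $\tau$ to every other core site. The relay of a channel with original coefficient $\lambda$ sends $\tau\Lambda\lambda$ to the recipient.
- Each emitter sends its remainder to its mirror. Each feeder sends everything to its emitter's mirror.
- Mirrors, circuit sites and $y$ send their remainders to the sink.

These are probability rows when $L$ is large and $\tau$ is small. The kernel is ordered as follows: the core, then $y$, then each circuit site preceded by its incoming relays, then the feeders, the mirrors and the final pair. All blocks except the first and last are single sites. The structural assertions of the proposition hold by construction.

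Apply Lemma A(ii) with $\zeta=\tau$ and $\omega=(\theta,\tau)$. Take $\tau\mathsf B$ to consist of the copies in the second item, and $\mathsf A$ of all other copies. Inputs and circuit sites are frozen under $\mathsf A$. Each of their configurations determines one closed class, since all other sites are reachable from them.

In that class every relay agrees with its source, and every feeder agrees with the corresponding partner. A mirror that differs from the partner is corrected at rate at least $LF_-$. It leaves agreement at rate at most $F_+$. Its stationary probability of disagreement is therefore at most $F_+/(LF_-)$.

At $\tau=0$, an emitter puts weight $1-O(L^{-1})$ on its mirror. By (1) and uniform continuity of $\phi$, its mean fecundity tends to $F(n_i,n_k)$ as $L\to\infty$, where $n_i$ is its trait and $k$ its partner. The reduced generator thus tends uniformly to that of the auxiliary process, and the core fixation probabilities converge with it. Choose $L$ large and then $\tau$ small. ∎

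### 2. Establishment and takeover

*Proof of Proposition 4.* After an arbitrarily small change, assume that $u$ and $v$ are bounded away from zero and one.

*Choice of the core.* Put
$$
\alpha_0=\frac{Pu}{\eta S(1-u)},\qquad\beta_1=\frac{Rv}{\eta T(1-v)}. \tag{C1}
$$
Set $r=1/(1-\alpha_0)$ when $n_y=0$, and $r=1-\beta_1$ when $n_y=1$. Fix the constant $\eta$ so large that $G/T\le r\le G/P$ on $\Theta$. As $m\to\infty$, the pair $(\alpha,\beta)$ in (7) tends uniformly to $(\alpha_0,0)$ for $n_y=0$ and to $(0,\beta_1)$ for $n_y=1$.

Let $\gamma>0$ be less than half the minima of $\alpha_0$ and $\beta_1$. Propositions 2 and 3 give an ordered kernel whose singleton core-takeover probabilities are within $\gamma$ of these limits. This holds whatever the initial traits outside $X$. Call this kernel the *device*, and let $N_0$ be its size.

*The reservoir.* Add $M$ leaves and a new last block of two sites that copy only each other. Call one of these two the *hub*. Each leaf sends $\eta\zeta$ to core site 1 and its remainder to the hub. Site 1 sends $\zeta$ to each leaf, deducted from the share of its mirror. For small $\zeta$ this is an ordered kernel whose root consists of the core and the leaves. Property 2 holds with $s_i=1$ on the core and $s_i=1/\eta$ on the leaves.

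Apply Lemma A(ii) with $\omega=(\theta,\zeta)$, taking the copies between site 1 and the leaves as the slow part. At $\zeta=0$ the leaves are frozen, and the device evolves independently of the leaves and the hub. A closed class is specified by the leaf traits, the consensus trait $j$ of the core, and $n_y$.

Consider a cooperative mutant, so that $n_y=0$. By symmetry among the leaves, the reduced chain has states $(k,j)$, where $k$ counts cooperative leaves. Its rates are
$$
\begin{aligned}
(k,0)&\to(k,1):\ k\eta f_k\alpha', &\qquad (k,0)&\to(k-1,0):\ kP,\\
(k,1)&\to(k,0):\ (M-k)\eta f'_k\beta', &\qquad (k,1)&\to(k+1,1):\ (M-k)f''.
\end{aligned} \tag{C2}
$$
Here $f_k,f'_k,f''\in[F_-,F_+]$ are mean fecundities, $|\alpha'-\alpha_0|\le\gamma$, and $\beta'\le\gamma$. The factor $P$ is exact, because the whole device is defective in a class where the core and $y$ are defective.

*Establishment.* When $k=1$, the hub turns cooperative at rate at most $2F_+$ and defective at rate at least $(M-1)F_-$. Hence $f_1=S+O(M^{-1})$. From $(1,0)$ the chain either dies out at once or moves to $(1,1)$. By (C1), the latter has probability
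$$
\frac{\eta f_1\alpha'}{\eta f_1\alpha'+P}=u+O(\gamma+M^{-1}). \tag{C3}
$$

*Takeover.* From $(k,0)$ with $k\ge1$, the next jump changes the core with probability at least a constant $a_0\in(0,1)$ independent of $k,M,\gamma$ and $\theta$. From $(k,1)$ with $k<M$, it changes the core with probability at most $a_1=\eta F_+\gamma/F_-$. Put $\varrho=1-a_0/2$ and $\kappa=2a_1/a_0$, and take $\gamma$ small enough that $\kappa\le1/2$. Define
$$
V(k,0)=\varrho^k,\qquad V(k,1)=\kappa\varrho^k.
$$
This is a supermartingale for the jump chain, because
$$
a_0\kappa+\frac{1-a_0}{\varrho}\le1,\qquad\varrho\kappa+a_1=\kappa.
$$
Since $V(0,0)=1$, extinction from $(1,1)$ has probability at most $\kappa$, whatever $M$. A cooperative leaf therefore takes the root with limiting probability $u+O(\gamma+M^{-1})$.

For a defective mutant $n_y=1$, and the same argument applies with the traits exchanged. Up to the same error, the establishment probability is $\eta T\beta_1/(\eta T\beta_1+R)=v$.

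*Order of choices.* Choose $\gamma$ small, which fixes the device and $N_0$. Choose $M$ so large that the error in (C3) and the fraction $(N_0+2)/(M+N_0+2)$ of other sites are small. Then choose $\zeta$ small.

Finally, divert a small part of the mirror share of site 1 to $y$. The kernel remains ordered, and $h$ changes continuously because the root reaches consensus from every configuration. Every site is now reachable from the root, so Proposition 1 gives a network satisfying (8). ∎

## Appendix D: Abundance, weak response and rankings

### 1. Independent control of the threshold

*Proof of Proposition 5.* Assume again that $u$ is bounded away from zero and one. Use $X=H$, with no leaves, and
$$
r=\bigl[u/(1-u)\bigr]^{1/(m-1)}.
$$
For large $m$ this lies in $[G/T,G/P]$. In the kernel of Proposition 3, a mutant outside the core cannot take it. Both introduction rules give the core positive mass. Hence $\rho_C^\mu/\rho_D^\mu$ can be made uniformly close to $\alpha/\beta=u/(1-u)$. Proposition 1 transfers this to a network, since both introduction distributions are continuous in the kernel.

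For the weak response, fix $\varpi\in[0,1]$. By Appendix B 4, choose the $i$th output to have ancestry close to the distribution with mass $\varpi$ at $i$ and mass $(1-\varpi)/(m-1)$ at each other core site. Put
$$
\varpi'=\varpi-\frac{1-\varpi}{m-1}.
$$

Work with the ordered kernel, and let $k$ count cooperators in the core. Its drift is $\tau\sum_{i\in H}(F_i-1)(mn_i-k)$, since $\sum_{i\in H}(mn_i-k)=0$. Stop at core consensus, divide by $\delta$, and let $\delta\to0$. For the donation game this gives
$$
m\,\partial_\delta h\big|_0=\mathbb E_0\int_0^\infty\tau\sum_{i\in H}\bigl[-cn_i+b(pn)_i\bigr](mn_i-k)\,dt, \tag{D1}
$$
where $\mathbb E_0$ is the neutral expectation. Only the initial values $k=1$ and $k=m-1$ are needed. At neutrality the jumps of $k$ form a simple symmetric walk, which takes $m-1$ steps on average to be absorbed. Its jump rate is $2\tau k(m-k)$, so the coefficient of $-c$ in (D1) is
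$$
\mathbb E_0\int_0^\infty\tau k(m-k)\,dt=\frac{m-1}2 .
$$

For the benefit term, start a backward lineage at a site drawn from row $i$ of $p$. Let $Q_{ij}$ be the probability that it first meets the core at $j$, and let $\bar t$ bound the mean time to do so. The lineage passes through a bounded number of sites. Its mean wait is $O(1/(\tau\Lambda))$ at a circuit site and at most $L^2$ at any other site it visits before reaching the core. Thus
$$
\tau\bar t=O(\Lambda^{-1}+\tau L^2).
$$

At neutrality the core history is independent of the copying events into other sites. Conditional on this history, the mean of $(pn)_i$ at time $t$ differs from $(Qn)_i$ by at most the probability that the lineage's hitting time exceeds the time since the last core change. Time zero counts as a change. This error integrates to at most $\bar t$ between successive changes. Replacing $pn$ by $Qn$ therefore alters the benefit coefficient in (D1) by at most $m^3\tau\bar t$.

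With probability $1-O(L^{-1}+\tau)$, the lineage starts at the mirror of $i$ and passes through a feeder to the $i$th output. So $Q$ is arbitrarily close to the prescribed ancestry matrix. For that matrix,
$$
\sum_{i\in H}(Qn)_i(mn_i-k)=\varpi'k(m-k).
$$
Since $\sum_{i\in H}|mn_i-k|=2k(m-k)$, small errors in $Q$ have a small effect relative to the cost coefficient.

Choose $\Lambda$ large, then $L$ large, then $\tau$ small, as in Appendix C 1. The ratio $\chi_b^\mu/\chi_c^\mu$ is then arbitrarily close to $\varpi'$ under both rules. Proposition 1 preserves this. As $\varpi'$ ranges over $[-1/(m-1),1]$, both (i) and (ii) follow. ∎

### 2. Rankings across the barrier

*Proof of sufficiency in Proposition 6.* Let $\Theta=\Theta_+\cup\Theta_-$ and $X=H=\{1,2\}$. Every donation game in $\Theta$ has $S<T$, so AND gates are attainable on all of $\Theta$. The continuous function
$$
\Psi=\frac{\log(R/P)}{\log(T/S)}
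$$
is positive exactly when $b>c$. Choose an integer $\ell\ge1$ with $\Psi>3/\ell$ on $\Theta_+$.

The set $\Theta'=\Theta\cap\{\Psi\ge1/\ell\}$ is admissible with $q=1$. By Proposition 2, there is a circuit whose output on mixed inputs is nearly $x_i$ on $\Theta_+$ and nearly zero on $\Theta'\cap\Theta_-$.

Build a second circuit from (B2) with $Y=X$, by repeating a block of $\ell$ stages with factor $R/P$ and two stages with factor $S/T$. Each block multiplies the odds by $(T/S)^{\ell\Psi-2}$. After many blocks, the output is nearly one on $\Theta_+$ and nearly zero on $\Theta\setminus\Theta'$.

The AND of the two outputs shows that the function equal to $x_i$ on $\Theta_+$ and zero on $\Theta_-$ is attainable on $\Theta$. Take it as $g_i$. In the reference chain, the cooperator wins with odds $R/P>1$ on $\Theta_+$ and $S/P<1$ on $\Theta_-$. Both margins are uniform. Propositions 3 and 1 give the required network under both introduction rules. ∎

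## Appendix E: The classification of games

### 1. The three restrictions

Let $\Phi(n)=Z^{-1}\sum_in_i/s_i$, with $Z=\sum_i1/s_i$. As in [1], its drift is
$$
\frac1Z\sum_{i<j}\frac{w_{ij}}{s_is_j}(F_i-F_j)(n_i-n_j). \tag{E1}
$$
If $\min(T,P)\ge\max(R,S)$, every term is nonpositive. Optional stopping gives $h\le\Phi$, and hence $\rho_C^\mu\le\sum_i\mu_i\Phi(e_i)\le\rho_D^\mu$. The middle quantity is $1/N$ under uniform introduction. Exchanging the traits completes (a).

We next use the standard comparison for spin systems [19, Theorem III.1.5]. Suppose that whenever $n\le n'$, a site with $n_j=n'_j=0$ flips at least as fast in the second system, and a site with $n_j=n'_j=1$ flips at most as fast. Then the two systems can be coupled to preserve $n\le n'$.

Our upward and downward rates at $j$ are
$$
\sum_ip_{ij}n_iF_i(n)\qquad\text{and}\qquad\sum_ip_{ij}(1-n_i)F_i(n). \tag{E2}
$$
Under (b), the first is nondecreasing in $n$ and the second is nonincreasing. Thus $h$ is nondecreasing, and $h(e_i)\le h(\mathbf 1-e_j)$ for $i\ne j$. Averaging over such pairs gives $\rho_C+\rho_D\le1$.

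Exchanging the names of the traits sends $(R,S,T,P)$ to $(P,T,S,R)$ and interchanges $\rho_C$ and $\rho_D$. This proves the restriction in (c).

### 2. The remaining games

*Proof of Proposition 7(i).* Each of the three restrictions prevents density. Suppose none of the conditions holds. They are all invariant under exchange of names, and failure of (b) means $T>P$ or $S>R$. We may therefore assume $T>P$.

Failure of (a) gives $\min(R,S)<T$ and $\max(R,S)>P$. Some convex combination of $R$ and $S$ then lies in $(P,T)$, which is (2). If $R>P$ or $S<T$, the game is admissible.

Otherwise $R\le P<T\le S$, and failure of (c) gives $R<P$ or $S>T$. After exchanging names we again have $T>P$, and now also $R>P$ or $S<T$. The previous case applies.

Admissibility is defined by strict inequalities, so it holds on a compact neighborhood. Proposition 4 gives density. ∎

*Proof of Proposition 7(ii).* If $S>T$, the two-site network has $\rho_C=S/(S+T)>\rho_D$. If $R>P$, take a two-site core with $g_i=x_i$, which is attained by a site fed from $i$ alone. The cooperator wins with odds $R/P$, and Propositions 3 and 1 apply. This case is the protected-domain result of [1].

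Now suppose $R\le P$ and $S\le T$. If (c) holds, the traits tie on every network. If (c) fails and $S>P$, then $R\le P<S\le T$. Conditions (a) and (b) also fail, and part (i) gives a network favoring C.

It remains to treat $S\le P$. If $R\le T$, then $\min(T,P)\ge\max(R,S)$, and (E1) gives $\rho_C\le\rho_D$. If $R>T$, then $P\ge R>T\ge S$, so (b) holds. Compare the game with the one obtained by exchanging names. In every configuration, the exchanged game gives C at least as much fecundity and D at most as much. Together with the monotonicity of (E2), this verifies the comparison theorem with the exchanged game as the upper system. Its C-fixation probability is the original $\rho_D$, so $\rho_C\le\rho_D$. ∎
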